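\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hx}{\mathcal{H}_{\xx}}
\newcommand{\hy}{\mathcal{H}_{\yy}}
\newcommand{\mx}{\mathsf{m}_{\xx}}
\newcommand{\my}{\mathsf{m}_{\yy}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\tl}{\mathsf{t}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\dec}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nor}[1]{\Vert #1\Vert}
\newcommand{\tnorm}[1]{\Vert #1\Vert_*}
\newcommand{\opnorm}[1]{\Vert #1\Vert_{\rm op}}
\newcommand{\hsnorm}[1]{\Vert #1\Vert_{\mathsf{HS}}}
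\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{\sffamily\bfseries Attaining Minimax Rates with Trace Norm Regularization in Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We determine how much is gained by coupling the outputs of a least-squares surrogate problem through the trace norm. For the estimator of Luise, Stamos, Pontil and Ciliberto, with radius $\gamma$ and bounded kernels, we prove an excess risk bound of order $\gamma\sqrt{\opnorm{\Sigma}/n}+(\gamma/n)^{2/3}$, plus a remainder of order $(\log n)/n$. Here $\Sigma$ is the covariance of the output noise. Inputs and outputs may be infinite dimensional, nothing is assumed on the input covariance, and the two leading terms contain no logarithms. The bound follows from an oracle inequality that adapts to the input spectrum and allows for misspecification. For multi-label classification we prove lower bounds that match it, up to the remainder, for every profile of spectral decay. With at least $n^{1/3}$ conditionally uncorrelated labels, the optimal rate for the Hamming loss is $n^{-1/3}$, whereas ridge regression and all methods that learn the labels separately cannot improve on $n^{-1/4}$.
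\end{abstract}

\section{Introduction}

Many learning problems ask for a prediction that is a set of labels, a ranking or a graph. A general way to handle them is to embed the outputs in a Hilbert space, solve a least-squares problem there, and map the solution back \citep{ciliberto2016}. The regression problem has many coordinates, often infinitely many, and its usual solver is kernel ridge regression, whose rates are well understood \citep{caponnetto2007,mourtada2022,li2024}.

Ridge regression fits each coordinate separately. \citet{luise2019} proposed to couple the coordinates by means of the trace norm, as is done in multitask learning \citep{argyriou2008,maurer2013}. They showed that the resulting estimator can be computed from kernel matrices alone, and their main theorem bounds its surrogate excess risk by a quantity of order $n^{-1/2}$. This gives the rate $n^{-1/4}$ for the structured problem. Both rates are those of ridge regression, so the theoretical case for the trace norm rests on the constants in two upper bounds. Later, \citet{brogat2022} obtained a gain for a reduced-rank estimator, under conditions that align the signal with the noise, again by comparing upper bounds.

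The aim of this paper is to find the actual rate of the trace norm estimator, and to decide whether ridge regression or any other method can do as well or better.

\paragraph{Contributions.} We prove a sharper excess risk bound for the same estimator, with no additional assumptions. For kernels bounded by one, and a target of trace norm at most $\gamma$, it has the order
\[
\gamma\sqrt{\frac{\opnorm{\Sigma}}{n}}+\Big(\frac{\gamma}{n}\Big)^{2/3}+\frac{(1+\gamma^2)\log(2n/\delta)}{n}
\]
with probability $1-\delta$, where $\Sigma$ is the noise covariance. Thus the $n^{-1/2}$ term depends only on the largest eigenvalue of $\Sigma$. When the noise is spread over many output directions the rate becomes $n^{-2/3}$, for every input distribution. The general form of the result also adapts to the eigenvalues of the input covariance and holds for misspecified models.

We then show that the bound is optimal. In multi-label classification with $T$ labels we identify the minimax risk for every prescribed decay of the input spectrum, up to universal constants and the remainder above. We do so for both the surrogate loss and the Hamming loss. The same construction shows that methods which treat the labels separately are polynomially slower when $T$ is large.

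\paragraph{Paper Organization.} Sec.~\ref{sec:background} recalls the surrogate framework and the known bound. Sec.~\ref{sec:analysis} presents the upper bounds and their optimality, and Sec.~\ref{sec:conclusions} lists what remains open. The proofs are in the appendix.

\section{Background}\label{sec:background}

\subsection{SELF Framework}

Let $\rho$ be a distribution on $\xx\times\yy$, with $\yy$ compact, and let $(x_i,y_i)_{i=1}^n$ be an i.i.d.\ sample from it. The risk of $f:\xx\to\yy$ is $\ee(f)=\EE\,\ell(f(x),y)$. Following \citet{ciliberto2016}, the loss $\ell$ is a \emph{Structure Encoding Loss Function} (SELF) if
\[
\ell(y,y')=\scal{\psi(y)}{V\psi(y')}
\]
for a continuous map $\psi$ into a separable Hilbert space $\hy$ and a bounded operator $V$. The surrogate risk of $g:\xx\to\hy$ is $\rr(g)=\EE\nor{g(x)-\psi(y)}^2$, and it is minimized by $g_*(x)=\EE[\psi(y)\mid x]$. A surrogate prediction $h$ is decoded as $\dec(h)\in\argmin_{y}\scal{\psi(y)}{Vh}$.

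Since $\ee(f)=\EE\scal{\psi(f(x))}{Vg_*(x)}$, the predictor $f_*=\dec\circ g_*$ minimizes $\ee$. For $f=\dec\circ g$, the definition of $\dec$ gives $\ee(f)-\ee(f_*)\le\EE\scal{\psi(f(x))-\psi(f_*(x))}{V(g_*(x)-g(x))}$. The Cauchy--Schwarz inequality then yields the comparison inequality of \citet{ciliberto2016},
\begin{equation}\label{eq:comparison}
\ee(\dec\circ g)-\ee(f_*)\le 2\mathsf{q}_\ell\sqrt{\rr(g)-\rr(g_*)},\qquad \mathsf{q}_\ell=\opnorm{V}\sup_y\nor{\psi(y)}.
\end{equation}

\subsection{Trace Norm Estimators}

Let $\phi:\xx\to\hx$ be a feature map into a separable Hilbert space, and let $\mx,\my>0$ be such that $\nor{\phi(x)}\le\mx$ and $\nor{\psi(y)}\le\my$ everywhere. We write $u\otimes v$ for the operator $h\mapsto\scal{v}{h}u$, and $C=\EE\,\phi(x)\otimes\phi(x)$ for the input covariance. The trace, Hilbert--Schmidt and operator norms are $\tnorm{\cdot}$, $\hsnorm{\cdot}$ and $\opnorm{\cdot}$. We identify a Hilbert--Schmidt operator $G:\hx\to\hy$ with the function $g=G\phi(\cdot)$.

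With $\GG_\gamma=\{G:\tnorm{G}\le\gamma\}$, the Ivanov estimator is
\begin{equation}\label{eq:ivanov}
\hat G\in\argmin_{G\in\GG_\gamma}\hat\rr(G),\qquad \hat\rr(G)=\frac1n\sum_{i=1}^n\nor{G\phi(x_i)-\psi(y_i)}^2,
\end{equation}
and we set $\hat g=\hat G\phi(\cdot)$ and $\hat f=\dec\circ\hat g$. The Tikhonov estimator $\hat G_\lambda$ minimizes $\hat\rr(G)+\lambda\tnorm{G}$, while ridge regression minimizes $\hat\rr(G)+\lambda\hsnorm{G}^2$. The known analysis of \eqref{eq:ivanov} uses the following condition.

\begin{assumption}\label{asm:attainable}
We have $g_*=G_*\phi(\cdot)$ for an operator $G_*$ with $\tnorm{G_*}\le\gamma$.
\end{assumption}

\noindent For $\gamma=\tnorm{G_*}$, the main theorem of \citet{luise2019} states that, with probability $1-\delta$ and up to a numerical factor,\footnote{Their statement has $\rr(g_*)$ in place of $\rr(g_*)^{1/2}$. We quote the form derived in their proof.}
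\begin{equation}\label{eq:old}
\rr(\hat g)-\rr(g_*)\lesssim\Big(\my+\gamma^2\mx\opnorm{C}^{1/2}+\gamma\mx\rr(g_*)^{1/2}\Big)\sqrt{\frac{\log(\mathsf r/\delta)}{n}}+O(n^{-1}),
\end{equation}
where $\mathsf r$ is an effective rank that depends on $\rho$.

\section{Theoretical Analysis}\label{sec:analysis}

We compare $\hat G$ with a minimizer $G_\gamma$ of $\rr$ over $\GG_\gamma$. Such a minimizer exists because $\GG_\gamma$ is convex, closed and bounded in the Hilbert--Schmidt norm. Define the residual and its covariance by
\[
\eps=\psi(y)-G_\gamma\phi(x),\qquad \Sigma=\EE\,\eps\otimes\eps,
\]
and let $0\le\sigma\le b$ be numbers with $\nor{\eps}\le b$ and $\EE[\nor{\eps}^2\mid x]\le\sigma^2$ almost surely. One can always take $\sigma=b=\my+\gamma\mx$. Under Asm.~\ref{asm:attainable} we take $G_\gamma=G_*$. Then $\tr\Sigma=\rr(g_*)$, and $\sigma=\my$, $b=2\my$ are admissible.

Let $c_1\ge c_2\ge\dots$ be the positive eigenvalues of $C$, with orthonormal eigenvectors $e_1,e_2,\dots$. If there are finitely many, we set $c_j=0$ and $e_j=0$ for the remaining indices. For an integer $d\ge0$ let
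\[
\phi_d(x)=\phi(x)-\sum_{j\le d}\scal{\phi(x)}{e_j}e_j,\qquad
\tl_d=\sum_{j>d}c_j,\qquad
\vv_d=\big\Vert\EE\big[\nor{\phi_d(x)}^2\,\eps\otimes\eps\big]\big\Vert_{\rm op}.
\]
We always have $\tl_d\le\mx^2$ and $\vv_d\le\mx^2\opnorm{\Sigma}$. If $\EE[\eps\otimes\eps\mid x]\preceq sI$ almost surely, then also $\vv_d\le s\,\tl_d$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $K$ with the following property. Let $\gamma>0$, $n\ge1$, $\delta\in(0,1]$ and
\begin{equation}\label{eq:B}
\BB_d=\frac{\sigma^2d}{n}+\gamma\sqrt{\frac{\vv_d}{n}}+\Big(\frac{\gamma\sigma^2\sqrt{\tl_d}}{n}\Big)^{2/3}+\frac{(b+\gamma\mx)^2\log(2n/\delta)}{n},\qquad \BB=\min_{d\ge0}\BB_d.
\end{equation}
With probability at least $1-\delta$, every solution of \eqref{eq:ivanov} satisfies
\begin{equation}\label{eq:oracle}
\rr(\hat G)-\min_{G\in\GG_\gamma}\rr(G)\le K\BB.
\end{equation}
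In particular, under Asm.~\ref{asm:attainable}, with probability at least $1-\delta$,
\begin{equation}\label{eq:free}
\rr(\hat g)-\rr(g_*)\le K\left[\gamma\mx\sqrt{\frac{\opnorm{\Sigma}}{n}}+\Big(\frac{\gamma\mx\my^2}{n}\Big)^{2/3}+\frac{(2\my+\gamma\mx)^2\log(2n/\delta)}{n}\right].
\end{equation}
\end{theorem}

The proof occupies Appendices~\ref{app:local} and~\ref{app:upper}. Its outer structure is the localization method of \citet{bartlett2005}, in which the $d$ leading input directions are separated from the rest \citep{mendelson2003,yousefi2018}. The new ingredient is Lemma~\ref{lem:local}, which handles the remaining directions without appealing to the duality between trace and operator norms. It has three steps: $i)$ each singular direction of the error receives its own ridge parameter, an idea suggested by the variational form of the trace norm in \citet{argyriou2008}; $ii)$ the resulting Gram operator on the output space is split into a diagonal part, which produces $\vv_d$, and an off-diagonal part; $iii)$ the off-diagonal part is controlled for all ridge parameters at once by an integral, whose second moment produces the exponent $2/3$. Second moments of Gram operators were used for multitask learning by \citet{maurer2006}.

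Several other results are related. In finite dimension, low-rank and trace norm estimators have been analyzed by \citet{rohde2011}, \citet{koltchinskii2011} and \citet{boursier2022}, among others; these bounds involve the dimensions and conditions on the design. For Lipschitz losses, \citet{maurer2013} gave bounds that do not depend on the input dimension and improve when $\opnorm{C}$ is small, \citet{yousefi2018} gave localized bounds, and \citet{yu2014} treated multi-label problems. The closest later work in our setting is that of \citet{brogat2022}, who project a ridge estimator on $p$ learned output directions. Under their output regularity conditions, the leading term of their excess risk bound has order $(S_p/n)^{1/2}\log^2(n/\delta)$, where $S_p$ is the sum of the $p$ largest eigenvalues of $\Sigma$, and there is also a truncation bias. The observation that diffuse noise favors low-rank methods in this setting is theirs. To our knowledge, the rate in \eqref{eq:free} and its optimality have not been established before.

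\paragraph{Discussion.} To compare \eqref{eq:free} with \eqref{eq:old}, take $\mx=\my=1$. We have $\opnorm{\Sigma}\le\rr(g_*)$ and $(\gamma/n)^{2/3}\le n^{-1/2}+\gamma^2/n$. Hence \eqref{eq:free} recovers \eqref{eq:old}, apart from a numerical factor and a $\log n$ in the $1/n$ remainder. Of the three $n^{-1/2}$ terms in \eqref{eq:old}, two have disappeared, and in the third $\tr\Sigma$ has become $\opnorm{\Sigma}$. The effective rank $\mathsf r$ is gone, and the confidence level enters only at order $1/n$.

For fixed $\gamma$, the bound \eqref{eq:free} has order $n^{-2/3}$ as soon as $\opnorm{\Sigma}\le n^{-1/3}$, while \eqref{eq:old} is never below $n^{-1/2}$. Such noise is natural when the output set is large. For instance, let $\yy$ be finite with the output kernel $\scal{\psi(y)}{\psi(y')}=\mathbf 1\{y=y'\}$. Under Asm.~\ref{asm:attainable} we have $\Sigma\preceq\EE\,\psi(y)\otimes\psi(y)$, so $\opnorm{\Sigma}$ is at most the probability of the most frequent output.

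The advantage discussed by \citet{luise2019} requires $\opnorm{C}$ to be small, and \eqref{eq:free} does not. The intuition is as follows. With $d$ equally important input directions and very diffuse noise, counting parameters gives an error $d/n$, while the trace norm constraint gives $\gamma/\sqrt{dn}$. The better of the two is never larger than $(\gamma/n)^{2/3}$. The benefit of a very flat input spectrum can be retained as well.

\begin{remark}\label{rem:flat}
The inequality \eqref{eq:oracle} remains true if the second and third terms of $\BB_d$ are replaced by $\gamma\sqrt{(\vv_d+\sigma^2c_{d+1})\log(2n/\delta)/n}$; see Appendix~\ref{app:upper}. This variant uses operator norm duality in place of Lemma~\ref{lem:local}. It is smaller when $c_{d+1}$ is very small, but it exceeds the minimax rates below by logarithmic factors.
\end{remark}

\paragraph{Tikhonov Regularization.} Lagrangian duality relates \eqref{eq:ivanov} to the penalized problem only through a parameter that depends on the sample. Our proof also gives a guarantee for a deterministic one.

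\begin{proposition}\label{prop:tikhonov}
Under Asm.~\ref{asm:attainable}, let $\lambda\ge K\BB/\gamma$. Then $\rr(\hat G_\lambda)-\rr(g_*)\le5\lambda\gamma$ with probability at least $1-\delta$.
\end{proposition}

\paragraph{Excess Risk Bounds for $\hat f$.} Inserting \eqref{eq:oracle} in \eqref{eq:comparison} gives a bound for the structured problem.

\begin{corollary}\label{cor:structured}
Let $\ell$ be SELF. With probability at least $1-\delta$,
\[
\ee(\hat f)-\ee(f_*)\le2\mathsf q_\ell\sqrt{\rr(G_\gamma)-\rr(g_*)+K\BB}.
\]
In particular, under Asm.~\ref{asm:attainable} and with $\mx=\my=1$,
\[
\ee(\hat f)-\ee(f_*)\le2\sqrt K\,\mathsf q_\ell\left[\Big(\frac{\gamma^2\opnorm{\Sigma}}{n}\Big)^{1/4}+\Big(\frac\gamma n\Big)^{1/3}+(2+\gamma)\sqrt{\frac{\log(2n/\delta)}{n}}\right].
\]
\end{corollary}

\subsection{Multi-label Learning and Optimality}

We now show that these rates cannot be improved. Let $\xx$ be the unit ball of the space of square-summable sequences, with $\phi(x)=x$. Let $\yy=\{-1,1\}^T$ and $\psi(y)=y/\sqrt T$. The Hamming loss is
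\[
\ell(y,y')=\frac1T\sum_{t=1}^T\mathbf 1\{y_t\neq y'_t\}=\frac12-\frac12\scal{\psi(y)}{\psi(y')}.
\]
The additive constant does not affect excess risks, so \eqref{eq:comparison} holds with $\mathsf q_\ell=1/2$. The decoding takes the sign of each coordinate, with $\sign(0)=1$.

Fix any sequence $1\ge\tau_0\ge\tau_1\ge\dots\ge0$. Let $\mathcal P$ be the set of distributions that satisfy Asm.~\ref{asm:attainable} and
\[
\tl_k\le\tau_k\ \text{ for all }k\ge0,\qquad \operatorname{Cov}(y\mid x)\preceq I\ \text{ almost surely}.
\]
The first condition is vacuous if $\tau_k\equiv1$. The second holds when the labels are uncorrelated given the input, and it implies $\opnorm{\Sigma}\le1/T$. The difficulty of $\mathcal P$ is measured by the \emph{critical dimension}
\begin{equation}\label{eq:critical}
D_T=\max\big\{d\in\mathbb N,\ d\ge1:\ d^2\min(d,T)\le\gamma^2n\,\tau_{d-1}\big\}.
\end{equation}
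We write $D_1$ for the same quantity with $\min(d,T)$ replaced by $1$.

Call an estimator \emph{label-wise} if, for each $t$, its $t$-th coordinate is computed from $(x_i,y_{it})_{i=1}^n$ only. This is independent task learning, with arbitrary learners for the tasks. It includes every estimator $\sum_i\alpha_i(x)\psi(y_i)$ whose weights depend only on the inputs, such as spectral regularization with any scalar kernel and nearest neighbors.

\begin{theorem}\label{thm:minimax}
Suppose that $\gamma^2n\tau_0\ge1$ and $\gamma^2\le n$, so that $1\le D_T\le D_1\le n$.
\begin{enumerate}
\item[(a)] For a universal constant $K'$ and every $\rho\in\mathcal P$, the estimator \eqref{eq:ivanov} satisfies
\[
\big(\EE[\ee(\hat f)-\ee(f_*)]\big)^2\le\EE[\rr(\hat g)-\rr(g_*)]\le K'\,\frac{D_T+(1+\gamma^2)\log(2n)}{n}.
\]
\item[(b)] For all estimators $\tilde g:\xx\to\mathbb R^T$ and $\tilde f:\xx\to\yy$,
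\[
\sup_{\rho\in\mathcal P}\EE[\rr(\tilde g)-\rr(g_*)]\ge\frac{D_T}{28n},\qquad
\sup_{\rho\in\mathcal P}\EE[\ee(\tilde f)-\ee(f_*)]\ge\frac1{14}\sqrt{\frac{D_T}{n}}.
\]
\item[(c)] For label-wise estimators, (b) holds with $D_1$ in place of $D_T$, even if $G_*$ is required to have rank one. The same is true for ridge regression and its decoding, with any choice of $\lambda>0$ based on the whole sample.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. Whenever $D_T\ge(1+\gamma^2)\log(2n)$, the minimax risks are $D_T/n$ and $\sqrt{D_T/n}$ up to universal constants, and the trace norm estimator attains both.

As an example take $\tau_k=(k+1)^{-\beta}$. The case $\beta=0$ places no condition on the inputs, and $\beta>0$ corresponds to eigenvalues of order $j^{-1-\beta}$. Then
\[
D_T=\Big\lfloor\max\Big\{(\gamma^2n/T)^{\frac1{2+\beta}},\,(\gamma^2n)^{\frac1{3+\beta}}\Big\}\Big\rfloor,\qquad D_1=\big\lfloor(\gamma^2n)^{\frac1{2+\beta}}\big\rfloor .
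\]
For fixed $\gamma$ and $\beta$, the remainder in (a) is negligible for large $n$, uniformly in $T$. Table~\ref{tab:rates} lists the resulting rates. Additional labels help until $T$ reaches $(\gamma^2n)^{1/(3+\beta)}$, and from then on the rate no longer depends on $T$. The case $\beta=0$ shows that both leading terms of \eqref{eq:free} are necessary.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
 & $\beta=0$ & $\beta>0$\\
\midrule
Upper bound \eqref{eq:old}, omitting logarithms & $n^{-1/2}$ & $n^{-1/2}$\\[2pt]
Ridge and label-wise methods (lower bound) & $n^{-1/2}$ & $n^{-\frac{1+\beta}{2+\beta}}$\\[2pt]
Trace norm estimator (minimax rate) & $(nT)^{-1/2}+n^{-2/3}$ & $T^{-\frac1{2+\beta}}n^{-\frac{1+\beta}{2+\beta}}+n^{-\frac{2+\beta}{3+\beta}}$\\
\bottomrule
\end{tabular}
\caption{Surrogate excess risk over $\mathcal P$ for $\gamma=1$ and $\tau_k=(k+1)^{-\beta}$. The rates for the Hamming loss are the square roots of the entries.}\label{tab:rates}
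\end{table}

\section{Conclusions}\label{sec:conclusions}

Trace norm regularization improves the rate of surrogate structured prediction when the output noise is diffuse, whatever the input distribution. On the multi-label classes above no estimator has a better rate, apart from the remainder, and learning the tasks independently is provably slower.

Two questions remain. First, our upper and lower bounds differ when the remainder $(1+\gamma^2)\log(2n)/n$ dominates, which happens for very large radii or very fast spectral decay. Second, we assumed that all surrogate outputs are observed at every input. When each task has its own input distribution, the risk is no longer invariant under rotations of the output space, and the proof of Lemma~\ref{lem:local} does not apply.

\appendix
\section*{\huge Appendix}

The proofs are divided into four parts.
\begin{itemize}
\item Appendix~\ref{app:local} bounds the local complexity of the trace norm ball.
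\item Appendix~\ref{app:upper} proves Thm.~\ref{thm:main}, Prop.~\ref{prop:tikhonov} and Remark~\ref{rem:flat}.
\item Appendix~\ref{app:minimax} proves Thm.~\ref{thm:minimax}.
\item Appendix~\ref{app:aux} collects the concentration inequalities that we use.
\end{itemize}
Inner products of operators are Hilbert--Schmidt inner products. We write $\eps_i=\psi(y_i)-G_\gamma\phi(x_i)$ and
\[
\nor{\Delta}_C^2=\hsnorm{\Delta C^{1/2}}^2=\EE\nor{\Delta\phi(x)}^2,\qquad
\DD(r,\Gamma)=\{\Delta:\ \nor{\Delta}_C\le r,\ \tnorm{\Delta}\le\Gamma\}.
\]

\section{Local Complexity of the Trace Norm Ball}\label{app:local}

Fix $d\ge0$. Let $\xi_1,\dots,\xi_n$ be independent uniform signs, independent of the sample. Set $z_i=\phi_d(x_i)$ and
\[
H=\frac1n\sum_{i=1}^n\xi_i\,\eps_i\otimes\phi(x_i),\qquad
S=\frac1n\sum_{i=1}^n\xi_i\,\eps_i\otimes z_i,\qquad
\hat M=\frac1n\sum_{i=1}^n\nor{z_i}^2\,\eps_i\otimes\eps_i .
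\]

\begin{lemma}\label{lem:local}
For all $r,\Gamma>0$,
\[
\EE\sup_{\Delta\in\DD(r,\Gamma)}\scal{\Delta}{H}\le r\sigma\sqrt{\frac dn}+\Gamma\sqrt{\frac{2\,\EE\opnorm{\hat M}}{n}}+\sigma\,\tl_d^{1/4}\sqrt{\frac{2r\Gamma}{n}} .
\]
\end{lemma}

\begin{proof}
\textbf{STEP 1. The leading directions.} For $\Delta\in\DD(r,\Gamma)$, with sums over the indices $j\le d$ such that $c_j>0$,
\[
\scal{\Delta}{H-S}=\sum_j\scal{\Delta e_j}{He_j}\le r\Big(\sum_j\frac{\nor{He_j}^2}{c_j}\Big)^{1/2}.
\]
Moreover $\EE\nor{He_j}^2=n^{-1}\EE[\nor{\eps}^2\scal{\phi(x)}{e_j}^2]\le\sigma^2c_j/n$. So $H-S$ contributes at most $r\sigma\sqrt{d/n}$, and it remains to treat $S$.

\medskip\noindent\textbf{STEP 2. One ridge parameter for each singular direction.} Let $\Delta=\sum_ks_k\,u_k\otimes w_k$ be a singular value decomposition of $\Delta\in\DD(r,\Gamma)$, with $s_k>0$ and orthonormal families $(u_k)$ and $(w_k)$. Put $\mu_k=r^2/(\Gamma s_k)$. Then
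\begin{equation}\label{eq:weights}
\sum_k\frac1{\mu_k}\le\frac{\Gamma^2}{r^2},\qquad
\sum_ks_k^2\scal{w_k}{(C+\mu_kI)w_k}=\nor{\Delta}_C^2+\frac{r^2}{\Gamma}\tnorm{\Delta}\le2r^2 .
\end{equation}
Since $\scal{\Delta}{S}=\sum_ks_k\scal{(C+\mu_kI)^{1/2}w_k}{(C+\mu_kI)^{-1/2}S^*u_k}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\scal{\Delta}{S}^2\le2r^2\sum_k\scal{u_k}{S(C+\mu_kI)^{-1}S^*u_k}.
\end{equation}
For $\mu>0$ define the self-adjoint operator
\[
U(\mu)=\frac1{n^2}\sum_{i<l}\xi_i\xi_l\scal{z_i}{(C+\mu I)^{-1}z_l}\,(\eps_i\otimes\eps_l+\eps_l\otimes\eps_i).
\]
Expanding the product and using $(C+\mu I)^{-1}\preceq\mu^{-1}I$, we get
\[
S(C+\mu I)^{-1}S^*=\frac1{n^2}\sum_i\scal{z_i}{(C+\mu I)^{-1}z_i}\,\eps_i\otimes\eps_i+U(\mu)\preceq\frac{\hat M}{n\mu}+U(\mu).
\]
Write $h_k(\mu)=\scal{u_k}{U(\mu)u_k}$. By \eqref{eq:weights} and \eqref{eq:cs},
\begin{equation}\label{eq:split}
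\scal{\Delta}{S}^2\le\frac{2\Gamma^2\opnorm{\hat M}}{n}+2r^2\sum_k|h_k(\mu_k)| .
\end{equation}

\medskip\noindent\textbf{STEP 3. A bound that does not depend on $\Delta$.} Let $J\ge0$ be given by
\[
J^2=\int_0^\infty\mu^2\,\hsnorm{U'(\mu)}^2\,d\mu .
\]
Each $h_k$ is smooth on $(0,\infty)$ and tends to zero at infinity. Therefore
\[
|h_k(\mu_k)|\le\int_{\mu_k}^\infty|h_k'(\mu)|\,d\mu\le\mu_k^{-1/2}\Big(\int_0^\infty\mu^2h_k'(\mu)^2\,d\mu\Big)^{1/2}.
\]
The $u_k$ are orthonormal, so $\sum_kh_k'(\mu)^2\le\hsnorm{U'(\mu)}^2$ for each $\mu$. The Cauchy--Schwarz inequality and \eqref{eq:weights} now give $\sum_k|h_k(\mu_k)|\le\Gamma J/r$. Substituting in \eqref{eq:split}, we obtain for every realization of the sample and the signs
\begin{equation}\label{eq:pathwise}
\sup_{\Delta\in\DD(r,\Gamma)}\scal{\Delta}{S}^2\le\frac{2\Gamma^2\opnorm{\hat M}}{n}+2r\Gamma J .
\end{equation}

\medskip\noindent\textbf{FINAL STEP. The second moment of $J$.} The derivative $U'(\mu)$ is obtained from $U(\mu)$ by replacing $(C+\mu I)^{-1}$ with $-(C+\mu I)^{-2}$. The products $\xi_i\xi_l$ with $i<l$ are orthonormal, whence
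\begin{align*}
\EE\hsnorm{U'(\mu)}^2
&\le\frac4{n^4}\sum_{i<l}\EE\big[\scal{z_i}{(C+\mu I)^{-2}z_l}^2\,\nor{\eps_i}^2\nor{\eps_l}^2\big]\\
&\le\frac{4\sigma^4}{n^4}\sum_{i<l}\EE\scal{z_i}{(C+\mu I)^{-2}z_l}^2
\ \le\ \frac{2\sigma^4}{n^2}\sum_{j>d}\frac{c_j^2}{(c_j+\mu)^4}.
\end{align*}
For the second inequality we conditioned on $(x_i,x_l)$. For the third we used that $z_i$ and $z_l$ are independent, each with second moment operator $\sum_{j>d}c_j\,e_j\otimes e_j$. For every $c\ge0$,
\[
\int_0^\infty\frac{\mu^2c^2}{(c+\mu)^4}\,d\mu=\frac c3 .
\]
Hence $\EE J^2\le2\sigma^4\tl_d/(3n^2)$, and so $\EE J\le\sigma^2\sqrt{\tl_d}/n$. Taking square roots in \eqref{eq:pathwise} and applying Jensen's inequality gives the last two terms of the lemma.
\end{proof}

\section{Theoretical Analysis}\label{app:upper}

Both the constrained and the penalized estimator are handled by one uniform inequality.

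\begin{proposition}\label{prop:uniform}
There is a universal constant $K$ such that, with probability at least $1-\delta$, every $\Delta$ with $\tnorm{\Delta}\le4\gamma$ satisfies
\[
\hat\rr(G_\gamma+\Delta)-\hat\rr(G_\gamma)\ge\rr(G_\gamma+\Delta)-\rr(G_\gamma)-\frac34\nor{\Delta}_C^2-\frac K4\BB .
\]
\end{proposition}

\begin{proof}
Fix $d$ with $\BB_d=\BB$; this choice does not depend on the sample. Set $\Gamma=4\gamma$, $L=\log(18n^2/\delta)$ and
\[
\eta=\frac{\sigma^2(d+L)}{n}+\Gamma\sqrt{\frac{\vv_d}{n}}+\Big(\frac{\Gamma\sigma^2\sqrt{\tl_d}}{n}\Big)^{2/3}+\frac{\Gamma\mx(b+\Gamma\mx)L}{n},\qquad r=64\sqrt\eta .
\]
Since $\sigma\le b$ and $1\le L\le5\log(2n/\delta)$, we have $0<\eta\le80\BB$. Denote
\[
\hat C=\frac1n\sum_{i=1}^n\phi(x_i)\otimes\phi(x_i),\qquad W=\frac1n\sum_{i=1}^n\eps_i\otimes\phi(x_i)-\EE\,\eps\otimes\phi(x).
\]
Expanding the squares gives
\begin{equation}\label{eq:expand}
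\hat\rr(G_\gamma+\Delta)-\hat\rr(G_\gamma)=\rr(G_\gamma+\Delta)-\rr(G_\gamma)+\scal{\Delta^*\Delta}{\hat C-C}-2\scal{\Delta}{W}.
\end{equation}

\medskip\noindent\textbf{STEP 1. The quadratic term.} By Lemma~\ref{lem:cov}, outside an event of probability at most $9ne^{-L}=\delta/(2n)$ we have $\hat C-C\succeq-\frac12C-(5\mx^2L/n)I$. Since $\hsnorm{\Delta}\le\tnorm{\Delta}$, this implies
\begin{equation}\label{eq:quadratic}
\scal{\Delta^*\Delta}{\hat C-C}\ge-\tfrac12\nor{\Delta}_C^2-5\eta\qquad\text{whenever }\tnorm{\Delta}\le\Gamma .
\end{equation}

\medskip\noindent\textbf{STEP 2. The linear term in expectation.} The operator $\hat M$ is the empirical second moment of the vectors $\nor{z_i}\eps_i$. Their norms are at most $\mx b$, and their second moment operator has norm $\vv_d$. We apply Lemma~\ref{lem:cov} to them, and use $\opnorm{\hat M}\le\mx^2b^2$ on the exceptional event, which has probability at most $1/n$. This gives
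\[
\EE\opnorm{\hat M}\le\frac32\vv_d+\frac{6\mx^2b^2L}{n}.
\]
Let $\Phi=\sup_{\Delta\in\DD(r,\Gamma)}\scal{\Delta}{W}$. By symmetrization, $\EE\Phi\le2\,\EE\sup_{\Delta\in\DD(r,\Gamma)}\scal{\Delta}{H}$. Lemma~\ref{lem:local} therefore yields
\begin{equation}\label{eq:mean}
\EE\Phi\le2\left[r\sigma\sqrt{\frac dn}+\Gamma\sqrt{\frac{3\vv_d}{n}}+\frac{\Gamma\mx b\sqrt{12L}}{n}+\sigma\,\tl_d^{1/4}\sqrt{\frac{2r\Gamma}{n}}\right].
\end{equation}

\medskip\noindent\textbf{STEP 3. The linear term in probability.} For $\Delta\in\DD(r,\Gamma)$, the random variable $\scal{\eps}{\Delta\phi(x)}-\EE\scal{\eps}{\Delta\phi(x)}$ is bounded in absolute value by $2\Gamma\mx b$, and its variance is at most $\sigma^2r^2$. The supremum defining $\Phi$ may be restricted to a countable dense subset of $\DD(r,\Gamma)$. By Lemma~\ref{lem:bousquet} and \eqref{eq:mean}, outside an event of probability at most $e^{-L}\le\delta/2$,
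\begin{align*}
\Phi&\le2\,\EE\Phi+r\sigma\sqrt{\frac{2L}{n}}+\frac{8\Gamma\mx bL}{3n}\\
&\le5r\sigma\sqrt{\frac{d+L}{n}}+6\sqrt r\Big(\frac{\Gamma\sigma^2\sqrt{\tl_d}}{n}\Big)^{1/2}+7\Gamma\sqrt{\frac{\vv_d}{n}}+\frac{17\Gamma\mx bL}{n}\\
&\le5r\eta^{1/2}+6r^{1/2}\eta^{3/4}+17\eta\ =\ 385\eta\ \le\ \frac{r^2}{8}.
\end{align*}
Now let $\tnorm{\Delta}\le\Gamma$. If $\nor{\Delta}_C\le r$, then $\scal{\Delta}{W}\le r^2/8$. Otherwise $r\Delta/\nor{\Delta}_C$ belongs to $\DD(r,\Gamma)$, and so $\scal{\Delta}{W}\le r\nor{\Delta}_C/8\le\nor{\Delta}_C^2/8$. In both cases
\begin{equation}\label{eq:linear}
2\scal{\Delta}{W}\le\tfrac14\nor{\Delta}_C^2+1024\eta .
\end{equation}

\medskip\noindent\textbf{FINAL STEP.} The bounds \eqref{eq:quadratic} and \eqref{eq:linear} hold together with probability at least $1-\delta$. Inserting them in \eqref{eq:expand} proves the claim with $K=4\cdot1029\cdot80$. We have not tried to optimize this constant.
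\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $\Delta=\hat G-G_\gamma$, so that $\tnorm{\Delta}\le2\gamma$. For $s\in(0,1]$ the operator $G_\gamma+s\Delta$ lies in $\GG_\gamma$. Hence
\[
0\le\rr(G_\gamma+s\Delta)-\rr(G_\gamma)=s^2\nor{\Delta}_C^2-2s\scal{\Delta}{\EE\,\eps\otimes\phi(x)} .
\]
Dividing by $s$ and letting $s\to0$ shows that the inner product is nonpositive. Taking $s=1$ then gives $\nor{\Delta}_C^2\le\rr(\hat G)-\rr(G_\gamma)$. On the event of Prop.~\ref{prop:uniform} it follows that
\[
0\ge\hat\rr(\hat G)-\hat\rr(G_\gamma)\ge\tfrac14\big(\rr(\hat G)-\rr(G_\gamma)\big)-\tfrac K4\BB,
\]
which is \eqref{eq:oracle}. To obtain \eqref{eq:free}, use $\BB\le\BB_0$ with $\sigma=\my$, $b=2\my$, $\tl_0\le\mx^2$ and $\vv_0\le\mx^2\opnorm{\Sigma}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:tikhonov}]
Here $G_\gamma=G_*$ and $\rr(G_*+\Delta)-\rr(G_*)=\nor{\Delta}_C^2$. Let $F(G)=\hat\rr(G)+\lambda\tnorm{G}$. On the event of Prop.~\ref{prop:uniform}, since $K\BB\le\lambda\gamma$ and $\tnorm{G_*}\le\gamma$,
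\[
F(G_*+\Delta)-F(G_*)\ge\tfrac14\nor{\Delta}_C^2+\lambda\tnorm{G_*+\Delta}-\tfrac54\lambda\gamma\qquad\text{whenever }\tnorm{\Delta}\le4\gamma .
\]
If $\tnorm{\Delta}=4\gamma$, then $\tnorm{G_*+\Delta}\ge3\gamma$ and the right side is positive. By convexity, $F\le F(G_*)$ on the segment from $G_*$ to $\hat G_\lambda$, so we must have $\tnorm{\hat G_\lambda-G_*}<4\gamma$. The display thus applies to $\Delta=\hat G_\lambda-G_*$, for which its left side is nonpositive. This gives $\nor{\Delta}_C^2\le5\lambda\gamma$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:flat}]
If $b=0$ the two versions of $\BB_d$ coincide, so assume $b>0$. Keep Step~1 of Lemma~\ref{lem:local}, and bound the rest by $\scal{\Delta}{S}\le\Gamma\opnorm{S}$. We apply Lemma~\ref{lem:bernstein} to the self-adjoint dilations of the operators $\xi_i\,\eps_i\otimes z_i/n$, with $R=\mx b/n$. Their total variance is the block diagonal operator
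\[
Q=\frac1n\operatorname{diag}\Big(\EE\big[\nor{z_1}^2\eps_1\otimes\eps_1\big],\ \EE\big[\nor{\eps_1}^2z_1\otimes z_1\big]\Big).
\]
We may take $q=(\vv_d+\sigma^2c_{d+1})/n+R^2$, and then $\tr Q/q\le2n$. With $L=\log(18n^2/\delta)$ and $u=2\sqrt{qL}+2RL$, we get $\PP(\opnorm{S}>u)\le24ne^{-L}\le4/(3n)$. Since $\opnorm{S}\le nR$ almost surely,
\[
\EE\opnorm{S}\le2\sqrt{\frac{(\vv_d+\sigma^2c_{d+1})L}{n}}+\frac{6\mx bL}{n}.
\]
In the proof of Prop.~\ref{prop:uniform}, replace the second and third terms of $\eta$ by $\Gamma\sqrt{(\vv_d+\sigma^2c_{d+1})L/n}$. Step~3 then gives $\Phi\le5r\eta^{1/2}+27\eta\le r^2/8$, and the other steps are unchanged.
\end{proof}

\section{Theoretical Analysis: Multi-label Case}\label{app:minimax}

\begin{proof}[Proof of Thm.~\ref{thm:minimax}]
\textbf{STEP 1. The upper bound.} For $\rho\in\mathcal P$ we can take $\mx=\sigma=1$ and $b=2$. Also $\EE[\eps\otimes\eps\mid x]\preceq I/T$, so $\vv_d\le\tau_d/T$. Let $D=D_T$. The integer $D+1$ violates the condition in \eqref{eq:critical}, that is,
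\[
\gamma^2n\tau_D<(D+1)^2\min(D+1,T).
\]
Consequently
\[
\gamma\sqrt{\frac{\vv_D}{n}}\le\frac1n\sqrt{\frac{\gamma^2n\tau_D}{T}}\le\frac{D+1}{n},\qquad
\Big(\frac{\gamma\sqrt{\tl_D}}{n}\Big)^{2/3}\le\frac{(\gamma^2n\tau_D)^{1/3}}{n}\le\frac{D+1}{n}.
\]
For $\delta=1/n$ we obtain $\BB_D\le\big(5D+(2+\gamma)^2\log(2n^2)\big)/n$. On the exceptional event of Thm.~\ref{thm:main} we use $\rr(\hat g)-\rr(g_*)=\nor{\hat G-G_*}_C^2\le4\gamma^2$, which adds at most $4\gamma^2/n$ to the expectation. This proves the second inequality in (a). The first follows from \eqref{eq:comparison} and Jensen's inequality.

\medskip\noindent\textbf{STEP 2. A family of distributions.} The lower bounds use Assouad's method \citep[see][Ch.~2]{tsybakov2009}. Let $d$ be either $D_T$ or $D_1$, and set
\[
a=\sqrt{\tau_{d-1}}\in(0,1],\qquad\theta=\tfrac12\sqrt{d/n}\le\tfrac12 .
\]
Fix orthonormal vectors $e_1,\dots,e_d$. For a matrix $\omega\in\{-1,1\}^{T\times d}$ define $\rho_\omega$ as follows. The input is uniform on $\{ae_1,\dots,ae_d\}$. Given $x=ae_j$, the labels $y_1,\dots,y_T$ are independent, and $y_t$ has mean $\theta\omega_{tj}$.

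Then $\operatorname{Cov}(y\mid x)\preceq I$. For $k<d$ we have $\tl_k\le a^2\le\tau_k$, and for $k\ge d$ we have $\tl_k=0$. The regression function is given by the operator $G_\omega$ that acts as the matrix $\theta\omega/(a\sqrt T)$ on the span of $e_1,\dots,e_d$ and vanishes on its orthogonal complement. Thus
\begin{equation}\label{eq:feasible}
\tnorm{G_\omega}^2\le\rank(\omega)\,\hsnorm{G_\omega}^2=\rank(\omega)\,\frac{d^2}{4n\tau_{d-1}} .
\end{equation}
By \eqref{eq:critical} and \eqref{eq:feasible}, $\rho_\omega\in\mathcal P$ for every $\omega$ if $d=D_T$, and for every $\omega$ of rank one if $d=D_1$.

\medskip\noindent\textbf{STEP 3. Reduction to estimating signs.} Given $\tilde f$, let $\tilde\omega_{tj}=\tilde f_t(ae_j)$. Given $\tilde g$, let $\tilde\omega_{tj}=\sign\tilde g_t(ae_j)$. In either case put
\[
\mathsf{err}=\frac1{Td}\sum_{t,j}\mathbf 1\{\tilde\omega_{tj}\ne\omega_{tj}\}.
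\]
A wrong sign raises the probability of misclassifying label $t$ at $ae_j$ from $(1-\theta)/2$ to $(1+\theta)/2$. For $\tilde g$, it forces $|\tilde g_t(ae_j)-\theta\omega_{tj}/\sqrt T|\ge\theta/\sqrt T$. Hence, under $\rho_\omega$,
\[
\ee(\tilde f)-\ee(f_*)=\theta\cdot\mathsf{err},\qquad\rr(\tilde g)-\rr(g_*)\ge\theta^2\cdot\mathsf{err}.
\]
Since $\theta^2/7=d/(28n)$ and $\theta/7=\sqrt{d/n}/14$, it suffices to find a prior on admissible matrices $\omega$ under which $\PP(\tilde\omega_{tj}\neq\omega_{tj})\ge1/7$ for all $t,j$.

\medskip\noindent\textbf{STEP 4. Arbitrary estimators.} Take $d=D_T$ and $\omega$ uniform. Fix $(t,j)$ and condition on all other entries of $\omega$. The two possible laws of the sample have Kullback--Leibler divergence
\begin{equation}\label{eq:kl}
\frac nd\,\theta\log\frac{1+\theta}{1-\theta}\le\frac nd\cdot\frac{2\theta^2}{1-\theta}\le\frac{4n\theta^2}{d}=1 .
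\end{equation}
By Pinsker's inequality their total variation distance is at most $2^{-1/2}$. Every test between them therefore has average error at least $(1-2^{-1/2})/2>1/7$. This proves (b).

\medskip\noindent\textbf{FINAL STEP. Label-wise estimators and ridge regression.} Take $d=D_1$ and $\omega_{tj}=\zeta_j$, with $\zeta$ uniform on $\{-1,1\}^d$. These matrices have rank one. For a label-wise estimator, $\tilde\omega_{tj}$ is a function of $(x_i,y_{it})_{i=1}^n$. Conditionally on the other entries of $\zeta$, the two laws of these data that correspond to $\zeta_j=\pm1$ again have the divergence \eqref{eq:kl}. So $\PP(\tilde\omega_{tj}\ne\zeta_j)\ge1/7$.

On the same distributions, ridge regression gives
\[
\tilde g(ae_j)=\frac{a^2}{a^2n_j+n\lambda}\sum_{i:\,x_i=ae_j}\psi(y_i),\qquad n_j=\#\{i:x_i=ae_j\}.
\]
The sign of its $t$-th coordinate does not depend on $\lambda>0$. Thus $\tilde\omega_{tj}$ is a function of $(x_i,y_{it})_{i=1}^n$ however $\lambda$ is chosen, and the preceding argument applies. This proves (c).
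\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

The first result is the form of Talagrand's inequality due to \citet[Thm.~2.3]{bousquet2002}.

\begin{lemma}\label{lem:bousquet}
Let $Z_1,\dots,Z_n$ be i.i.d., and let $\mathcal F$ be a countable class of measurable functions with $\EE f(Z_1)=0$, $|f(Z_1)|\le R$ almost surely and $\EE f(Z_1)^2\le v$. Let $\Phi=\sup_{f\in\mathcal F}\frac1n\sum_if(Z_i)$. For every $L>0$, with probability at least $1-e^{-L}$,
\[
\Phi\le\EE\Phi+\sqrt{\frac{2L(v+2R\,\EE\Phi)}{n}}+\frac{RL}{3n}\le2\,\EE\Phi+\sqrt{\frac{2Lv}{n}}+\frac{4RL}{3n}.
\]
\end{lemma}

The second is a version of the Bernstein inequality with intrinsic dimension \citep{minsker2017,tropp2015}.

\begin{lemma}\label{lem:bernstein}
Let $A_1,\dots,A_n$ be independent, centered, self-adjoint Hilbert--Schmidt operators on a separable Hilbert space. Suppose that $\opnorm{A_i}\le R$ almost surely and $\sum_i\EE A_i^2\preceq Q$, with $Q$ of trace class. If $q>0$, $q\ge\opnorm{Q}$ and $u\ge\sqrt q+R/3$, then
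\[
\PP\Big(\Big\Vert\sum_iA_i\Big\Vert_{\rm op}>u\Big)\le8\Big(1+\frac{\tr Q}{q}\Big)\exp\Big(-\frac{u^2/2}{q+Ru/3}\Big).
\]
\end{lemma}

\begin{proof}
In finite dimension and for $q=\opnorm{Q}$, \citet[Thm.~7.7.1]{tropp2015} shows that the largest eigenvalue of $\sum_iA_i$ is at least $u$ with probability at most $4(\tr Q/q)\exp\big(-\frac{u^2/2}{q+Ru/3}\big)$. For larger $q$, raise one largest eigenvalue of $Q$ to $q$, which increases the trace by at most $q$. Applying the bound to $A_i$ and to $-A_i$ proves the lemma in finite dimension. In general, take finite-rank orthogonal projections $\Pi_N$ increasing to the identity. Since $(\Pi_NA_i\Pi_N)^2\preceq\Pi_NA_i^2\Pi_N$, the stated bound holds for the compressions. Their sums have norms increasing to $\opnorm{\sum_iA_i}$, and we let $N\to\infty$.
\end{proof}

The last lemma is a standard consequence \citep[see e.g.][]{rudi2015}. We include the proof to fix the constants.

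\begin{lemma}\label{lem:cov}
Let $Z_1,\dots,Z_n$ be i.i.d.\ vectors in a separable Hilbert space with $\nor{Z_i}\le m$ almost surely. Let $\Lambda=\EE\,Z_1\otimes Z_1$ and $\hat\Lambda=\frac1n\sum_iZ_i\otimes Z_i$. For every $L\ge1$, with probability at least $1-9ne^{-L}$,
\[
\frac12\Lambda-\frac{5m^2L}{n}I\ \preceq\ \hat\Lambda\ \preceq\ \frac32\Lambda+\frac{5m^2L}{n}I .
\]
\end{lemma}

\begin{proof}
We may assume $m>0$. Let $\nu=10m^2L/n$ and $w_i=(\Lambda+\nu I)^{-1/2}Z_i$. Then $\nor{w_i}^2\le n/(10L)$ and $\EE\,w_i\otimes w_i\preceq I$. Apply Lemma~\ref{lem:bernstein} to $A_i=(w_i\otimes w_i-\EE\,w_i\otimes w_i)/n$, with
\[
R=q=\frac1{10L},\qquad Q=q\,\EE\,w_1\otimes w_1,\qquad u=\frac12 .
\]
Here $u\ge\sqrt q+R/3$ and $\tr Q/q\le n/10$. So, except with probability at most $8(1+n/10)e^{-15L/14}\le9ne^{-L}$, we have $\opnorm{\sum_iA_i}\le1/2$. This means that $-\frac12(\Lambda+\nu I)\preceq\hat\Lambda-\Lambda\preceq\frac12(\Lambda+\nu I)$, which is the claim.
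\end{proof}

\end{document}
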